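# The Price of a Noisy Signal in Learning Efficient Correlated Equilibria

Claude

*Autonomous unpublished manuscript*

**Abstract.** A common random signal lets payoff-based learners play an efficient coarse correlated equilibrium without becoming predictable. We determine how much of this guarantee survives when each agent misreads each binary digit of the signal, independently, with probability $\eta$. The loss is the time-averaged distance between the efficient equilibria and the law of the joint action given past play. Every finite game falls into one of two classes. If each efficient equilibrium randomizes over several joint actions, no two of which differ in just one agent's action, the least possible loss is $\Theta(\eta/\log(1/\eta))$ as $\eta\to0$. Otherwise it is zero below a positive noise threshold, which we locate within a factor of two. The lower bounds hold even if agents know the game and observe all actions. In generic games the least loss is attained by one completely uncoupled rule, whose agents have unbounded memory, share a clock, and know $\eta$, their labels and the action sets.

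## I. Introduction

Correlation among agents' decisions can substantially improve the performance of a multiagent system. Payoff-based learning rules can steer play to Nash equilibria [2], and can steer empirical frequencies to efficient coarse correlated equilibria [3]. The rule in [3] follows a deterministic cycle, which an opponent can anticipate. Borowski, Marden and Shamma [1] removed this weakness by letting the agents condition on a common random signal.

Their construction assumes that every agent reads the signal without error. This paper asks how far any learning rule can relax that assumption. Consider the two games studied in [1], where $\epsilon>0$ is small.

| Game 1 | L | M | R |
|---|---|---|---|
| T | $1,-\epsilon$ | $-\epsilon,1$ | $0,0$ |
| M | $0,0$ | $1,-\epsilon$ | $-\epsilon,1$ |
| B | $-\epsilon,1$ | $0,0$ | $1,-\epsilon$ |

| Game 2 | L | M | R |
|---|---|---|---|
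| T | $0,0$ | $0,1$ | $0.85,0.75$ |
| M | $1,0$ | $0,0$ | $0,0$ |
| B | $0.75,0.85$ | $0,0$ | $0,0$ |

In Game 1, it is efficient to randomize uniformly over the six cells with nonzero payoffs. In Game 2, it is efficient to toss a fair coin between (T,R) and (B,L). Suppose that each agent misreads each digit of the signal with probability $\eta$, and that play is judged by an observer of past actions.

The simpler equilibrium turns out to be the fragile one. Game 1 can be learned with no long-run loss when 5.7% of the digits are wrong. In Game 2, every $\eta>0$ forces a loss. The least loss has order $\eta/\log(1/\eta)$, whereas agents who use only the current signal lose order $\eta$.

We prove that this dichotomy holds for every finite game. It is governed by the ratio of Wyner's common information [5] to the entropy of an efficient equilibrium. We also treat the stricter criterion of [1], which conditions on the agents' internal states. Under that criterion, any noise rules out exact efficiency unless some efficient equilibrium has a product set as its support.

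The closest earlier results come from information theory and repeated games. Cuff [6] showed that common information measures the noiseless shared randomness that a team needs against an observer. Gossner and Tomala [7] and Valizadeh and Gohari [8] obtain secret correlation from an opponent's imperfect monitoring, whereas our observer sees every action. Communication through actions is studied in [9]. Our noise model is that of one-shot coin flipping from a common source [10], [11]. Shah and Marden [4] study the robustness of efficient learning to a different fault, a deviant player.

Our tools build on the two-party theory of extracting shared bits with limited communication [12]–[14]. In our setting there is no separate channel: every message is an action and must itself resemble equilibrium play. The lower bounds rest on an $n$-agent inequality that limits what play can reveal about the uncorrupted signal. To our knowledge, the resulting threshold, dichotomy and rate are new.

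## II. Background

A finite game has agents $i=1,\dots,n$ with $n\ge2$, action sets $\mathcal A_i$ with $|\mathcal A_i|\ge2$, and utilities $U_i:\mathcal A\to[0,1]$, where $\mathcal A=\prod_i\mathcal A_i$. A distribution $q\in\Delta(\mathcal A)$ is a *coarse correlated equilibrium* (CCE) if
$$\sum_a q(a)\,[U_i(a_i',a_{-i})-U_i(a)]\le0\qquad\text{for all } i \text{ and } a_i'.$$
It is *efficient* if it maximizes the welfare $\sum_i\sum_a q(a)U_i(a)$ among CCE. Let $\mathcal E$ be the polytope of efficient CCE.

As in [1], the signals $z(1),z(2),\dots$ are independent and uniform on $[0,1]$. Before acting at time $t$, agent $i$ receives a copy $z_i(t)$ in which each binary digit of $z(t)$ is flipped with probability $\eta\in(0,1/2)$. Flips are independent across digits, times and agents. Write
$$r=1-2\eta .$$

Let $\Pi_t=(a(1),\dots,a(t-1))$. In a *protocol*, each agent $i$ independently draws $a_i(t)$ from a distribution that depends on $\Pi_t$ and $z_i(1),\dots,z_i(t)$. The protocol may be tailored to the game. By Kuhn's theorem, this form also covers agents with private random memory.

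A rule is *completely uncoupled* if each agent uses only its own signals, actions and received utilities. In a fixed game, every such rule induces a protocol.

Let $q(t)$ be the conditional law of $a(t)$ given $\Pi_t$. This is the joint strategy faced by an opponent who watches the play but not the signals. With $d$ denoting total variation distance, the *loss* over $T$ steps is
$$\ell=\frac1T\sum_{t=1}^T\mathbb E\,d(q(t),\mathcal E).$$
The *price of noise* $L(\eta)$ is the infimum of $\ell$ over all protocols and all $T$. Thus a lower bound on $L$ applies to every rule at every horizon. Since agents can add noise themselves, $L$ is nondecreasing.

Let $L_1(\eta)\ge L(\eta)$ be the same infimum with $T=1$. The joint strategy in [1] is conditioned on the agents' internal states. Given those states, the current step is a one-step protocol, so that joint strategy is always at distance at least $L_1(\eta)$ from $\mathcal E$.

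## III. The price of noise for efficient correlated equilibria

### A. Preliminaries

We write $H$ for entropy, $I$ for mutual information and $h$ for binary entropy, with $\log$ taken to base 2. The *common information* of $q$ is
$$C(q)=\min I(W;A),$$
where $A\sim q$ and $W$ ranges over finite random variables given which $A_1,\dots,A_n$ are independent. With the convention $0/0=0$, define
$$\kappa=\inf_{q\in\mathcal E}\frac{C(q)}{H(q)}\in[0,1],\qquad H_*=\min_{q\in\mathcal E}H(q).$$

Two joint actions are *adjacent* if they differ in exactly one coordinate. Let $S$ be the union of the supports of the members of $\mathcal E$. By convexity, $S$ is itself the support of a member.

**Definition 1.** $\mathcal E$ is *fragile* if it contains no point mass and no two elements of $S$ are adjacent.

**Definition 2.** A distribution $q$ is a *block product* if, for $A\sim q$, some variable $V$ is a function of each $A_i$ separately and the $A_i$ are independent given $V$.

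**Definition 3.** A game is *revealing* if $U_i(a_i,\cdot)$ is injective for every $i$ and $a_i$. Generic games are revealing.

### B. Informal protocol description

The agents play in blocks, each driven by a shared secret key. Play leaks part of the key, so they must extract fresh key bits from their noisy signals. For small $\eta$, each fresh bit requires about $8\eta$ bits of error-correcting communication.

Suppose that the target distribution has adjacent joint actions in its support. Then an agent is sometimes free to choose between two actions, and it can hide messages in these choices at no cost.

If $\mathcal E$ is fragile, messages must instead be carried by mistakes. Mistakes made with frequency $\delta$ carry about $\delta\log(1/\delta)$ bits per step. Setting this equal to $8\eta H_*$ gives the rate in Theorem 2. The lower bound shows that no protocol improves on it by more than a factor of $2+o(1)$.

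### C. Formal protocol description

Fix finite variables $(W,A)$ such that $A_1,\dots,A_n$ are independent given $W$ and
$$I(W;A)<r^4H(A).\tag{1}$$
Put $\sigma=r^4/(1-r^4)$. Condition (1) is equivalent to $I(W;A)<\sigma\sum_iH(A_i|W)$. We can therefore fix $\theta\in(0,1)$ with
$$H(W)<\theta H(W|A)+\theta^2\sigma\sum_iH(A_i|W).$$
For block length $b$, set
$$m_i=\lfloor b\theta H(A_i|W)\rfloor,\quad k_i=\lfloor\theta\sigma m_i\rfloor,\quad k_0=\lfloor b\theta H(W|A)\rfloor,\quad k=\sum_{i=0}^nk_i .$$

Let $(W^b,A^b)$ consist of $b$ independent copies of $(W,A)$. Facts 1 and 2 in the Appendix supply maps $g,\psi_i,\phi$ with the following properties, each up to total variation $o(1)$ as $b\to\infty$:

- **(P1)** $g$ maps a uniform $k$-bit string to a sample of $W^b$.
- **(P2)** $\psi_i(A_i^b)\in\{0,1\}^{m_i}$ is uniform and independent of $W^b$.
- **(P3)** $\phi(W^b)\in\{0,1\}^{k_0}$ is uniform and independent of $A^b$.

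**Selection with lengths $(m',k')$.** An agent takes $2^{m'+k'}$ prescribed disjoint groups of $D$ unused digits of its current signal. The groups are indexed by $\{0,1\}^{m'}\times\{0,1\}^{k'}$. The agent selects the index $(M,K)$ of the group with the largest digit sum, breaking ties uniformly. Another agent who learns $M$ *guesses* $K$ by maximizing its own digit sum over the groups with first index $M$.

**Initialization.** Agent 1 performs a selection with lengths $(\lceil k/(\theta\sigma)\rceil,k)$ and spells out $M$ using two of its actions, while the others play fixed actions. The others then guess $K$, which is the first key.

**Each block.** Agent $i$ proceeds as follows.

1. It computes $W^b=g(K)$ from its copy of the key.
2. It selects $(M_i,K_i)$ with lengths $(m_i,k_i)$. Different agents use disjoint digit positions.
3. It draws $A_i^b$ from the law of $A_i^b$ conditioned on $W^b$ and on $\psi_i(A_i^b)=M_i$, and plays this sequence. If that law is undefined, it plays arbitrarily.
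4. For each $j\ne i$, it reads $M_j$ as $\psi_j(A_j^b)$ and guesses $K_j$. Its next key is $(\phi(W^b),K_1,\dots,K_n)$.

### D. Main results

In all asymptotic statements the game is fixed and $\eta\to0$. Let $\eta^*=\sup\{\eta:L(\eta)=0\}$, with $\eta^*=0$ if this set is empty.

**Theorem 1.** *In every finite game,*
$$\frac{1-\kappa^{1/4}}2\le\eta^*\le\frac{1-\kappa^{1/2}}2 ,$$
*and $\eta^*=0$ if and only if $\mathcal E$ is fragile. The left inequality is an equality if $\mathcal E$ consists of a single block product and either $n=2$ or $\kappa>(n-1)^{-2}$.*

The upper bound is $1+\kappa^{1/4}\le2$ times the lower bound, whatever the number of agents.

**Theorem 2.** *If $\mathcal E$ is fragile, then*
$$(4-o(1))\frac{H_*\,\eta}{\log(1/\eta)}\le L(\eta)\le(8+o(1))\frac{H_*\,\eta}{\log(1/\eta)} .$$
*If, in addition, distinct elements of $S$ differ in all $n$ coordinates, then $4$ can be replaced by $8(1-1/n)$.*

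The next theorem concerns the stricter criterion of [1].

**Theorem 3.**

*(a) If $\mathcal E$ is fragile, then $L_1(\eta)=\Theta(\eta)$.*

*(b) If no member of $\mathcal E$ has a product set as its support, then $L_1(\eta)>0$ for every $\eta$. If, in addition, $\mathcal E$ is a singleton and $S$ is connected under adjacency, then $L_1(\eta)=e^{-\Theta(1/\eta)}$.*

Finally, in revealing games the price $L(\eta)$ can be attained from payoffs alone.

**Theorem 4.** *Suppose that the agents have unbounded memory, share a clock, and know $\eta$, their labels and the action sets. There is one completely uncoupled rule whose loss converges to $L(\eta)$ as $T\to\infty$ in every revealing game.*

The proofs are in the Appendix. By Hoffman's error bound [17], $d(p,\mathcal E)$ is within game-dependent constant factors of the largest violation by $p$ of the incentive constraints and of optimal welfare. The orders above therefore also hold in payoff terms.

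Theorems 1–3 use only that $\mathcal E$ is a nonempty polytope. They apply equally to efficient correlated equilibria, and to a team's optimal joint strategies in a zero-sum game, the application proposed in [1].

### E. Illustrative examples

**Example 1.** Game 1, rescaled to $[0,1]$, is revealing. Let $q$ be uniform on its six nonzero cells. Taking $W$ to be Row's action gives $C(q)\le\log3$. Hence $\kappa\le\log3/\log6$ and $\eta^*>0.057$.

On the other hand, a product set within the six cells fixes one agent's action, and no CCE has such a support. So $L_1(\eta)>0$ for every $\eta$, and the two criteria give different answers.

**Example 2.** In Game 2, the efficient CCE put mass $\lambda\in[5/22,17/22]$ on (T,R) and the rest on (B,L). Thus $\mathcal E$ is fragile, with $H_*=h(5/22)$.

Fragility persists in all nearby games, including revealing ones. Indeed, the even mixture satisfies every incentive constraint strictly. A CCE with mass $x>0$ outside the two cells can thus be moved by $O(x)$ to a CCE on them, by conditioning and then mixing in the even mixture. For small perturbations this raises welfare by at least $x/2$. Neither cell alone is an equilibrium.

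## IV. Conclusion

Whether efficient correlated play tolerates errors in the common signal depends on the supports of the efficient equilibria. For an observer of past play, small noise either costs nothing or costs $\Theta(\eta/\log(1/\eta))$. In general, a factor of two remains between our bounds on both the threshold and the leading constant. The protocols use long blocks and many signal digits, and we make no claim about their speed of convergence.

## Appendix

### A. Background: information-theoretic tools

**Fact 1** (hashing [15]). Let $(U^b,V^b)$ be $b$ independent copies of a finite pair $(U,V)$. If $\limsup m/b<H(U|V)$, or if $m=0$, there are maps $f_b$ into $\{0,1\}^m$ such that $(V^b,f_b(U^b))$ is within total variation $o(1)$ of $V^b$ paired with an independent uniform string.

**Fact 2** (source simulation [16]). If $\liminf k/b>H(W)$, some function of $k$ uniform bits has a law within total variation $o(1)$ of that of $W^b$.

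**Fact 3** ([13]; see [14, Section 3.2]). Let $X,Y$ be uniform bit strings whose coordinate pairs are independent and have correlation $\rho$. Let $\Pi$ be the transcript of an interactive protocol, with private randomness, between a party holding $X$ and a party holding $Y$. Then $I(X;Y)-I(X;Y|\Pi)\le\rho^2I(X,Y;\Pi)$. Equivalently,
$$I(X;\Pi)+I(Y;\Pi)\le(1+\rho^2)\,I(X,Y;\Pi).$$

**Fact 4** (see [11]). Let $X,Z$ be such strings with correlation $r$, let $f\ge0$, and put $F=\mathbb E[f(X)|Z]$. Then $\operatorname{Var}F\le r^2\operatorname{Var}f$. Moreover, Borell's reverse hypercontractive inequality gives
$$\exp(\mathbb E\ln F)\ge\big(\mathbb Ef^{1-r^2}\big)^{1/(1-r^2)}.$$

### B. Proof of Theorems 1 and 2

The proof has five parts:

1. Bound the information that play reveals about the clean signal.
2. Bound the information that it reveals about the individual copies.
3. Analyze the protocol of Section III-C.
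4. Locate the threshold.
5. Determine the price in the fragile case.

Fix a protocol and a horizon $T$. Let $\Pi=(a(1),\dots,a(T))$. Let $Z$ collect all clean digits, let $X_i$ collect agent $i$'s digits, and put $X=(X_1,\dots,X_n)$. We regard the actions as announced one at a time. Given $(Z,X)$, the probability of any sequence of announcements has the form
$$\prod_j g_j(X_j),\qquad g_j\ge0.\tag{2}$$

In proving the inequalities of Parts 1 and 2 we may assume that finitely many digits are used. To see this, replace each agent's action probabilities by their conditional expectations given its first $D$ digits. By martingale convergence, the conditional law of $\Pi$ given $X$ converges in $L^1$ as $D\to\infty$. Since $\Pi$ has finite range, all entropies involved converge.

*Part 1: Information about the clean signal*

**Lemma 1.** *Every protocol satisfies $I(Z;\Pi)\le r^2I(X;\Pi)$. Consequently,*
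$$\sum_tH(a(t)\,|\,Z,\Pi_t)\ge(1-r^2)\sum_t\mathbb EH(q(t)).\tag{3}$$
*Moreover, the law of $a(t)$ given $(Z,\Pi_t)$ is a product distribution.*

*Proof.* First let $Z$ be a single digit. Condition on the announcements so far, and let agent $i$ make the next announcement $M$. By (2), the law of $(Z,X_i)$ is proportional to $f(z)P(x_i|z)g_i(x_i)$ with $f>0$. Also, $M$ depends on $(Z,X)$ only through $X_i$.

The following contraction step is from [13], and we include its short proof. Feed any nondegenerate input into the conditional channel from $X_i$ to $Z$. The resulting $2\times2$ table $(u_{zx})$ satisfies $\alpha/\beta=(1-\eta)/\eta$, where $\alpha=\sqrt{u_{00}u_{11}}$ and $\beta=\sqrt{u_{01}u_{10}}$. By Cauchy–Schwarz, the product of the row sums is at least $(\alpha+\beta)^2$, and so is the product of the column sums. The correlation of the table is therefore positive and at most
$$\frac{\alpha^2-\beta^2}{(\alpha+\beta)^2}=r .$$

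Let $y(p)$ be the probability of output 1 when input 1 has probability $p$. The function $y$ is affine, and the correlation bound reads $(y')^2p(1-p)\le r^2y(1-y)$. Hence $r^2h(p)-h(y(p))$ is concave. Jensen's inequality, applied to the posterior of $X_i$ given $M$, yields
$$I(Z;M)\le r^2I(X_i;M)=r^2I(X;M)$$
under the conditioning.

Summing over announcements gives $I(Z;\Pi)\le r^2I(X;\Pi)$. Since $I(X;\Pi)=I(Z;\Pi)+I(X;\Pi|Z)$, this is equivalent to
$$(1-r^2)\,I(Z;\Pi)\le r^2I(X;\Pi|Z).\tag{4}$$

Now let $Z=(Z^1,\dots,Z^D)$, and let $X^s$ denote the $n$ copies of digit $s$. Given $Z^{-s}$, the agents' copies of the other digits are independent across agents and independent of $(Z^s,X^s)$. They therefore act as private randomness, and (4) applies to digit $s$. Thus
$$(1-r^2)I(Z;\Pi)\le(1-r^2)\sum_sI(Z^s;\Pi|Z^{-s})\le r^2\sum_sI(X^s;\Pi|Z)\le r^2I(X;\Pi|Z).$$
The first inequality uses independence of the $Z^s$. The last uses independence of the $X^s$ given $Z$. This proves (4) in general.

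It follows that $H(\Pi|Z)\ge(1-r^2)H(\Pi)$, which is (3) by the chain rule. Finally, the $X_i$ are independent given $Z$, and by (2) they remain so given $(Z,\Pi_t)$. Hence so are the actions $a_i(t)$. ∎

*Part 2: Information about the individual copies*

**Lemma 2.** *If $n=2$ or $(n-1)r^2\ge1$, every protocol satisfies*
$$\sum_t\sum_iH(a(t)\,|\,a_i(t),\Pi_t)\ge(n-1)(1-r^4)\sum_t\mathbb EH(q(t)).\tag{5}$$

*Proof.* We first show that
$$\sum_iI(X_i;\Pi)\le\big(1+(n-1)r^4\big)\,I(X;\Pi).\tag{6}$$
For $n=2$ this is Fact 3 with $\rho=r^2$. Otherwise, apply Fact 3 with $\rho=r$ to agent $i$ and a party who holds $Z$ and simulates all other agents. This gives
$$I(X_i;\Pi)\le r^2I(Z;\Pi)+(1+r^2)\,I(X_i;\Pi|Z).$$
Conditional independence gives $\sum_iI(X_i;\Pi|Z)\le I(X;\Pi)-I(Z;\Pi)$. Therefore
$$\sum_iI(X_i;\Pi)\le(1+r^2)I(X;\Pi)+\big((n-1)r^2-1\big)I(Z;\Pi),$$
and Lemma 1 yields (6).

Next, additional conditioning on $X_i$ shows that
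$$H(a(t)|a_i(t),\Pi_t)\ge H(a_{-i}(t)|X_i,\Pi_t)=I(X;a(t)|X_i,\Pi_t)+\sum_{j\ne i}H(a_j(t)|X,\Pi_t).$$
Summed over $t$ and $i$, the right side becomes $\sum_iI(X;\Pi|X_i)+(n-1)H(\Pi|X)$. By (6), the first term is at least $(n-1)(1-r^4)I(X;\Pi)$. The total is thus at least $(n-1)(1-r^4)H(\Pi)$. ∎

*Part 3: Analysis of the protocol*

The selection step is the maximum-of-Gaussians scheme of [14, Section 5].

**Claim 1.** *The selected pair $(M,K)$ is uniform. If $k'\le\theta\sigma m'$ and $m'\to\infty$, the group size $D$ can be chosen so that all guesses are correct with probability $1-o(1)$.*

*Proof.* Uniformity follows by symmetry. Fix a guesser. As $D\to\infty$, the normalized sums of selector and guesser converge to independent standard Gaussian pairs with correlation $r^2$. Ties have probability zero in the limit, so it suffices to treat the limit.

With probability $1-o(1)$, the selector's maximum is $(1+o(1))\sqrt{2(m'+k')\ln2}$. The guesser's value at that index is then $(r^2+o(1))\sqrt{2(m'+k')\ln2}$, again with probability $1-o(1)$.

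Given the selected index and the selector's maximum, each competing value of the guesser is stochastically dominated by a standard Gaussian. By a union bound, with probability $1-o(1)$ all $2^{k'}-1$ competitors are at most $\sqrt{2k'\ln2}+o(\sqrt{m'})$. The claim follows because
$$\frac{k'}{m'+k'}\le\frac{\theta\sigma}{1+\theta\sigma}<r^4. \qquad ∎$$

**Lemma 3.** *Let $(W,A)$ be as in Section III-C, with $A\sim q$. Then there are protocols for which $\frac1T\sum_t\mathbb E\,d(q(t),q)$ is arbitrarily small.*

*Proof.* Consider a block that starts with a common uniform key. We compare it with an ideal experiment in which $(W^b,A^b)$ is i.i.d. and $M_i=\psi_i(A_i^b)$.

In the protocol, the $M_i$ are uniform and independent of each other and of $W^b$. By (P1), (P2) and the conditional independence of the $A_i^b$, the law of $(W^b,M_1,\dots,M_n)$ is within $o(1)$ of its ideal law. Both experiments generate $A^b$ from these variables by the same kernel. So the laws of $(W^b,M_1,\dots,M_n,A^b)$ are also within $o(1)$.

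In particular, all messages are read correctly with probability $1-o(1)$. By Claim 1, all agents then obtain the same next key with probability $1-o(1)$. (If $m_i=0$, then $k_i=0$ and there is nothing to guess.)

The strings $K_1,\dots,K_n$ are jointly uniform and independent of $(W^b,M_1,\dots,M_n,A^b)$. Together with (P3), this shows that the play and the next key are within $o(1)$ of $q^{\otimes b}$ paired with an independent common uniform key.

A block depends on the past only through the keys, so these errors add over blocks. Initialization takes at most $cb$ steps for a constant $c$. By Claim 1, up to error $o(1)$ it yields a common uniform key independent of the initial play.

Fix a number $J$ of blocks. The full play is then within some $\xi=o(1)$ of the initial play followed by $Jb$ independent draws from $q$. For every $t$ after initialization, the triangle inequality gives
$$\mathbb E\,d(q(t),q)=d\big(P_{\Pi_t,a(t)},P_{\Pi_t}\times q\big)\le2\xi .$$
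The time average is at most $c/J+2\xi$. Take $J$ large, and then $b$ large. ∎

*Part 4: The threshold*

Suppose $r^4>\kappa$. Then $\mathcal E$ contains either a point mass, which can be played directly, or a distribution satisfying (1) for some $W$. By Lemma 3, $L(\eta)=0$.

Suppose $r^2<\kappa$. Put $R(p)=H(p)-C(p)$. This is the largest average entropy in a representation of $p$ as a mixture of product distributions. Its graph is the upper boundary of the convex hull of the compact set $\{(\pi,H(\pi)):\pi\text{ product}\}$. Hence $R$ is upper semicontinuous, and infinite mixtures do no better than finite ones.

By Lemma 1, $H(a(t)|Z,\Pi_t)\le\mathbb ER(q(t))$. So (3) gives
$$\sum_t\mathbb E\,\Psi(q(t))\le0,\qquad\text{where }\Psi=(1-r^2)H-R=C-r^2H.\tag{7}$$
The function $\Psi$ is bounded, lower semicontinuous and positive on $\mathcal E$. It therefore exceeds a positive constant on a neighborhood of $\mathcal E$. By (7), the expected fraction of time that $q(t)$ spends outside this neighborhood is bounded below, uniformly over protocols and horizons. Hence $L(\eta)>0$. This proves both bounds on $\eta^*$.

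These bounds show that $\eta^*=0$ exactly when $\kappa=1$. If $\mathcal E$ is fragile, every product distribution supported in $S$ is a point mass. Then $R=0<H$ on $\mathcal E$, so $\kappa=1$. If $\mathcal E$ contains a point mass, then $\kappa=0$. If some $q\in\mathcal E$ has two adjacent joint actions in its support, their even mixture is a product distribution that can be given positive weight in a representation of $q$. Then $R(q)>0$ and $\kappa<1$.

Finally, let $\mathcal E=\{q\}$ be a block product with common variable $V$. Any $W$ that makes the actions independent determines $V$, so $C(q)=H(V)$. Also,
$$\sum_iH(A|A_i)=(n-1)H(A|V)=(n-1)(1-\kappa)H(q).$$
If $r^4<\kappa$, the continuous function $(n-1)(1-r^4)H(A)-\sum_iH(A|A_i)$ of the law of $A$ is positive at $q$. Whenever Lemma 2 applies, the argument following (7) gives $L(\eta)>0$. Under the hypotheses of Theorem 1, Lemma 2 applies for $r^4$ slightly below $\kappa$. Monotonicity of $L$ completes the proof of Theorem 1. ∎

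*Part 5: The price in the fragile case*

For the upper bound, draw $W$ from a member of $\mathcal E$ with entropy $H_*$. Let $A=W$, except that, independently with probability $\delta$, agent 1 applies a fixed permutation without fixed points to its action. Then $H(A|W)=h(\delta)$ and $I(W;A)\le H_*$. Thus (1) holds as soon as
$$h(\delta)>H_*/\sigma=(8+o(1))H_*\eta .$$
This is satisfied by some $\delta=(8+o(1))H_*\eta/\log(1/\eta)$. The law of $A$ is within $\delta$ of $\mathcal E$, so Lemma 3 gives $L(\eta)\le\delta$.

The lower bound uses the fact that independent randomization must put mass outside $S$.

**Claim 2.** *Suppose that $S$ has no adjacent pair. Let $\pi=\prod_i\pi_i$, $x=\pi(\mathcal A\setminus S)$ and $e_i=1-\max\pi_i$. Then $e_i\le|\mathcal A|x$ for all $i$, and*
$$H(\pi)\le h(x)+c_0x,\qquad c_0=|\mathcal A|\,(2+\log|\mathcal A|).$$

*Proof.* Let $s$ be a most likely joint action, so that $\pi(s)\ge1/|\mathcal A|$. If $s\notin S$, then $|\mathcal A|x\ge1$ and both assertions are immediate.

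If $s\in S$, all its neighbors lie outside $S$. With $e=\sum_ie_i$, this gives $x\ge\pi(s)e$, so $e\le|\mathcal A|x$. Elements of $S\setminus\{s\}$ differ from $s$ in at least two coordinates, so their total mass $y$ is at most $e^2$. Since $x+y=1-\pi(s)\le e$ and $h(y)\le2\sqrt y$,
$$H(\pi)\le h(x)+h(y)+(x+y)\log|\mathcal A|\le h(x)+c_0x. \qquad ∎$$

Consider any protocol and horizon with loss $\ell\le1/2$. The time average of $\Pr[a(t)\notin S]$ is at most $\ell$. By Claim 2 and the concavity of $h$, the left side of (3) is at most $T(h(\ell)+c_0\ell)$.

Fano's inequality, applied to an optimal coupling, shows that distributions at distance $u$ have entropies within $h(u)+u\log|\mathcal A|$. Hence
$$\frac1T\sum_t\mathbb EH(q(t))\ge H_*-h(\ell)-\ell\log|\mathcal A|.$$
Substituting both estimates into (3) gives
$$h(\ell)+c_0\ell\ge4\eta(1-\eta)\big(H_*-h(\ell)-\ell\log|\mathcal A|\big).$$
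Here $H_*>0$. If $\ell\le c\,\eta/\log(1/\eta)$ for a fixed $c$, the left side is at most $(c+o(1))\eta$, while the right side is $(4H_*-o(1))\eta$. For $c<4H_*$ this is impossible when $\eta$ is small, which proves the lower bound.

Suppose finally that distinct elements of $S$ differ in every coordinate. Then $a_i(t)$ determines $a(t)$ whenever $a(t)\in S$. By Fano's inequality, the left side of (5) is at most $nT(h(\ell)+\ell\log|\mathcal A|)$. Lemma 2 applies for small $\eta$, and $1-r^4=(8-o(1))\eta$. The same comparison gives the constant $8(1-1/n)$. ∎

### C. Proof of Theorem 3

*Upper bound in (a).* Fix $q\in\mathcal E$ and cut $[0,1]$ into intervals of lengths $q(a)$. Each agent plays its component of the joint action whose interval contains its copy of the signal.

Let $D$ be the number of leading digits of $z$ needed to determine its interval. Then $\Pr[D>j]\le|\mathcal A|2^{-j}$, so $\mathbb ED<\infty$. The probability that some agent misreads one of these digits is at most $n\eta\,\mathbb ED$, and this bounds the loss.

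*Lower bound in (a).* The set $\mathcal E$ is compact and contains no point mass. So there is $\gamma>0$ such that every distribution within $\gamma$ of $\mathcal E$ gives some action of some agent $i$ a probability $\mu$ with $\mu(1-\mu)\ge\gamma$.

Take a one-step protocol with loss $\ell\le\gamma$, and let $F$ be the conditional probability of that action given $Z$. By Fact 4,
$$\mathbb E[F(1-F)]=\mu(1-\mu)-\operatorname{Var}F\ge(1-r^2)\gamma .$$
Claim 2, applied to the law of the joint action given $Z$, gives $F(1-F)\le e_i\le|\mathcal A|\Pr[a\notin S\,|\,Z]$. Thus $\ell\ge(1-r^2)\gamma/|\mathcal A|$.

*Lower bounds in (b).* Let $p$ be the outcome of a one-step protocol, with marginals $p_i$. Fix $a$, let $f_i\in[0,1]$ be the probability that agent $i$ plays $a_i$ given $X_i$, and put $F_i=\mathbb E[f_i|Z]$. Jensen's inequality, Fact 4 and $f_i^{1-r^2}\ge f_i$ give
$$p(a)=\mathbb E\prod_iF_i\ge\prod_i\exp(\mathbb E\ln F_i)\ge\prod_ip_i(a_i)^{1/(1-r^2)}.\tag{8}$$
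The bound on $p(a)$ extends from finitely to infinitely many digits by approximation.

The distributions satisfying this bound for all $a$ form a compact set, and each has a product set as its support. This set is disjoint from $\mathcal E$, so $L_1(\eta)>0$.

If $\mathcal E=\{q\}$, choose $a\notin S$ and $\mu>0$ with $q_i(a_i)\ge2\mu$ for all $i$. Either $d(p,q)>\mu$, or (8) gives $d(p,q)\ge p(a)\ge\mu^{n/(1-r^2)}$. Hence $L_1(\eta)\ge e^{-O(1/\eta)}$.

*Upper bound in (b).* Choose a walk $s^1,\dots,s^m$ that visits all of $S$, with consecutive entries adjacent. Let $\mathcal V$ be a closed ball around $q$ in the relative interior of $\Delta(S)$. For $v\in\mathcal V$, cut $\mathbb R$ into $m$ consecutive intervals. The standard Gaussian measure of the $j$-th is $v(s^j)$ divided by the number of visits to $s^j$.

Agent $i$ computes the normalized sum $G_i$ of its first $D$ digits and plays $s_i^j$ if $G_i$ lies in interval $j$. Since $L_1$ is an infimum, we may pass to the limit $D\to\infty$. In the limit, the $G_i$ are jointly Gaussian with unit variances and pairwise correlation $r^2$.

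If all the $G_i$ lie in two consecutive intervals, the joint action belongs to $S$. Otherwise, two of them differ by at least the shortest interval length, which is bounded below on $\mathcal V$. This has probability $e^{-\Omega(1/\eta)}$.

Let $\Phi(v)$ be the law of the joint action conditioned on $S$. It is continuous in $v$ and converges to $v$ uniformly as $\eta\to0$. For small $\eta$, the map $v\mapsto q+v-\Phi(v)$ therefore sends $\mathcal V$ into itself. Brouwer's theorem gives $v$ with $\Phi(v)=q$. For this $v$, the loss equals the mass outside $S$, which is $e^{-\Omega(1/\eta)}$. ∎

### D. Proof of Theorem 4

*Learning the target.* The agents first play all joint actions in a fixed order, so each learns its own utility function. Since the game is revealing, each agent can thereafter infer the joint action from its own action and payoff. The agents can thus run any protocol.

Play then proceeds in stages. At stage $j$, the agents take turns spelling out their utility tables to accuracy $2^{-j}$. Let $Q_j$ be the set of distributions whose deviation gains under the announced tables are at most $2^{1-j}$. Let $\mathcal E_j$ consist of the members of $Q_j$ whose announced welfare is within $1/j$ of the maximum on $Q_j$.

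The set $Q_j$ contains every true CCE, and its members have true deviation gains at most $2^{2-j}$. The value of a linear program is piecewise linear in its right-hand side. So the maximum announced welfare on $Q_j$ is within $O(2^{-j})$ of the efficient welfare.

Consequently $\mathcal E\subseteq\mathcal E_j$ for large $j$, and every limit point of a sequence $q_j\in\mathcal E_j$ lies in $\mathcal E$. Thus $\mathcal E_j\to\mathcal E$ in Hausdorff distance.

*Choosing a protocol.* For a finite-horizon protocol $P$ and a nonempty compact target $\mathcal F\subseteq\Delta(\mathcal A)$, let $\ell(P,\mathcal F)$ denote the loss. It is 1-Lipschitz in $\mathcal F$ for the Hausdorff distance. The targets form a compact metric space, so the continuous functions on it form a separable space. Hence there is a game-independent sequence $P_1,P_2,\dots$ with
$$\inf_k\ell(P_k,\mathcal F)=\inf_P\ell(P,\mathcal F)\qquad\text{for every }\mathcal F.$$
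At stage $j$, the agents choose the first minimizer of $\ell(\cdot,\mathcal E_j)$ among $P_1,\dots,P_j$. Its loss for the true target $\mathcal E$ converges to $L(\eta)$.

*Scheduling.* Let $\tau_j$ be the announcement time at stage $j$ plus the longest horizon among $P_1,\dots,P_j$. The agents repeat the chosen protocol, in complete runs, until at least $j\tau_{j+1}$ steps have been played.

The schedule is deterministic given the game, and each run uses fresh signals and only its own history. Each run therefore has the same loss as it has in isolation.

At any time in stage $j$, exploration, announcements and the unfinished run occupy at most $|\mathcal A|+\sum_{k\le j}\tau_k$ steps. Completed runs occupy at least $\sum_{k\le j}(k-1)\tau_k$ steps. The ratio of these quantities tends to zero, so the loss converges to $L(\eta)$. ∎
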